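# Lower Bounds for Proximal Coordinate Methods Under the Kurdyka-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Nutini and Schmidt showed that randomized proximal coordinate descent halves the suboptimality of a $d$-dimensional problem in $O(dL/\mu)$ iterations. Here $L$ is the coordinate-wise Lipschitz constant and $\mu$ is the constant in their proximal Polyak-Łojasiewicz (proximal-PL) inequality. They also showed that this inequality is equivalent to the Kurdyka-Łojasiewicz (KL) inequality. We prove that the rate does not survive the equivalence. For box-constrained problems with KL constant $\mu$ and a $\rho$-Lipschitz gradient, halving the suboptimality takes $\Omega(d\rho/\mu)$ steps, even when $L$ is as small as $\rho/d^{1-\delta}$ for a fixed $\delta>0$. This holds for every randomized method that evaluates function values and partial derivatives at feasible points. It also holds for every method that changes one coordinate per step, even with free gradients and exact line searches. The bound is tight, so under KL coordinate methods lose their worst-case advantage over the full proximal-gradient method. As by-products, we show that the $O(dL/\mu)$ bound is optimal under proximal-PL, and we obtain a lower bound for finding stationary points.

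## 1 Introduction

Coordinate descent is popular in machine learning largely because it can take long steps. Its step-size depends on the coordinate-wise Lipschitz constant $L$ of the gradient, which can be $d$ times smaller than the global constant $\rho$. On a $\mu$-strongly convex problem, randomized coordinate descent halves the suboptimality with $O(dL/\mu)$ partial derivatives, whereas gradient descent uses $O(d\rho/\mu)$ [Nesterov, 2012]. The advantage persists when a separable regularizer or a box constraint is added [Richtárik and Takáč, 2014].

Karimi et al. [2016] extended this guarantee to non-convex problems. Their Theorem 3 covers smooth functions satisfying the PL inequality, and their Theorem 6 covers composite functions satisfying the proximal-PL inequality. They also prove that proximal-PL is equivalent to the KL inequality with exponent $1/2$. KL is the more established condition [Attouch et al., 2013, Bolte et al., 2017], and it depends only on the objective, with no reference to a step-size. The authors' retrospective presents the simpler proofs as the advantage of proximal-PL [Karimi et al., 2026]. But the equivalence is qualitative, and its constants involve $\rho$. This leaves open whether any coordinate method needs only $O(dL/\mu)$ steps when $\mu$ is the KL constant.

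The closest lower bounds do not address this question. Lan and Zhou [2018] and Hannah et al. [2018] treat convex problems, and methods that use a fixed sampling distribution and obey a span condition. Yue et al. [2023] show that deterministic methods need $\Omega(\rho/\mu)$ full gradients under PL, and Masiha et al. [2026] treat other exponents. These PL constructions spend a new dimension on every gradient, so they give no bound larger than $d$.

In this work, we show that the answer is no. Section 2 gives an $O(d(L+\rho)/\mu)$ upper bound under KL, and Section 3 states a matching lower bound. For example, when $L=\mu$, proximal-PL guarantees that $O(d)$ steps suffice, while under KL every method in our two classes can need $\Omega(d^{2-\delta})$. Section 4 constructs the hard functions. They force a method to solve polynomially many independent problems in sequence, all on the same variables and each costing $\Omega(d)$ steps.

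## 2 Proximal-PL and KL Inequalities

We consider the problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\qquad g(x)=\sum_i g_i(x_i),\tag{1}$$

where $f$ is differentiable, each $g_i$ is proper, closed and convex, and the optimal value $F^*$ is attained. The gradient is *coordinate-wise $L$-Lipschitz* if

$$|\nabla_if(x+te_i)-\nabla_if(x)|\le L|t|\quad\text{for all }x,\ i,\ t.\tag{2}$$

Define

$$\mathcal D_g(x,L)=-2L\min_y\Big[\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+g(y)-g(x)\Big].$$

The two conditions, each required on the domain of $g$, are

$$\text{(proximal-PL)}\qquad \tfrac12\mathcal D_g(x,L)\ge\mu\,(F(x)-F^*),\tag{3}$$

$$\text{(KL)}\qquad \tfrac12\operatorname{dist}\big(0,\nabla f(x)+\partial g(x)\big)^2\ge\mu\,(F(x)-F^*).\tag{4}$$

Randomized proximal coordinate descent picks $i$ uniformly at random and minimizes the bracketed model over coordinate $i$ alone. By (2) and separability, one step from $x$ to $x^+$ satisfies

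$$\mathbb E[F(x^+)]\le F(x)-\frac{\mathcal D_g(x,L)}{2dL}\tag{5}$$

[Karimi et al., 2016, Appendix H]. Together with (3), this gives the rate $1-\mu/(dL)$.

The next result gives the corresponding rate under (4). Its proof is the usual proximal-point argument [Bolte et al., 2017, Drusvyatskiy and Lewis, 2018], with the constants tracked.

**Theorem 1.** *Consider problem (1), where $f$ satisfies (2), $f+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$, and $F$ satisfies the KL inequality (4). Then the proximal-PL inequality holds with constant*

$$\mu'=\frac{L\mu}{2(\mu+L+2\rho)}.$$

*Hence each step of randomized proximal coordinate descent multiplies the expected suboptimality by at most $1-\frac{\mu}{2d(\mu+L+2\rho)}$.*

*Proof.* Let $\lambda=L+2\rho$, and let $\hat x$ minimize $F(y)+\frac\lambda2\|y-x\|^2$. This function is $(L+\rho)$-strongly convex, so

$$D:=F(x)-F(\hat x)\ge\big(L+\tfrac32\rho\big)\|\hat x-x\|^2.$$

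Since $\lambda(x-\hat x)\in\nabla f(\hat x)+\partial g(\hat x)$, the KL inequality gives

$$F(\hat x)-F^*\le\frac{\lambda^2}{2\mu}\|\hat x-x\|^2\le\frac\lambda\mu D.$$

Thus $F(x)-F^*\le(1+\lambda/\mu)D$. Now take $y=\hat x$ in the definition of $\mathcal D_g$ and use the convexity of $f+\frac\rho2\|\cdot\|^2$ to get

$$\frac{\mathcal D_g(x,L)}{2L}\ge D-\frac{L+\rho}2\|\hat x-x\|^2\ge\frac D2.$$

These two bounds give (3) with constant $\mu'$, and the rate follows from (5). ∎

### 2.1 Relationships Between Constants

Proximal-PL implies KL with the same constant [Karimi et al., 2016, Appendix G]. For $\mu\le L$, Theorem 1 shows that the converse loses a factor of order $1+\rho/L$. The loss is only a constant when $f$ is convex, and there is no loss when $g=0$.

It is easy to see that the constants can differ by this much. For $g=\frac\rho2\|\cdot\|^2$ we have $\mathcal D_g(x,L)=\frac{L}{L+\rho}\|\nabla F(x)\|^2$. However, this only limits one analysis of one algorithm. The question is whether a different step-size, selection rule or gradient estimator can avoid the loss.

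## 3 Lower Bounds for Huge-Scale Methods

From here on, $g$ is the indicator function of a known compact box $K$ with non-empty interior. For $x\in K$, let $\operatorname{star}(x)$ be the set of points of $K$ that differ from $x$ in at most one coordinate. We consider two types of randomized methods. Each generates points $x^1,x^2,\ldots\in K$, with $x^1$ independent of $f$, and outputs one of them.

1. A **partial-derivative method** chooses any $x^t\in K$ and any index $i_t$. It then receives the exact values $f(x^t)$ and $\nabla_{i_t}f(x^t)$.
2. A **single-update method** receives the entire restriction of $f$ to $\operatorname{star}(x^t)$, which determines $\nabla f(x^t)$. It must then choose $x^{t+1}\in\operatorname{star}(x^t)$.

The first type includes derivative-free, accelerated and variance-reduced methods whose evaluation points are feasible. The second includes cyclic rules, the greedy Gauss-Southwell rules [Nutini et al., 2015] and exact coordinate minimization. Randomized proximal coordinate descent belongs to both. We make no span or descent assumption.

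**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Let $d\ge C$, $\Delta>0$ and $C\le\rho/\mu\le d^{1/\delta}$. Then there is a box $K\subset\mathbb R^d$ such that, for every method of either type, there is a function $f:\mathbb R^d\to[0,\Delta]$ for which:*

1. *$\nabla f$ is $\rho$-Lipschitz, and is coordinate-wise $(\rho/d^{1-\delta})$-Lipschitz;*
2. *$F^*=0$, and $F$ satisfies the KL inequality (4) with constant $\mu$;*
3. *with probability at least $9/10$, we have $F(x^t)>\Delta/2$ for all $t\le c\,d\rho/\mu$.*

The proof is in Section 4. In the corollaries below, constants depend on $\delta$, the dimension is sufficiently large, and a method must succeed with probability at least $1/2$.

### 3.1 Complexity Under KL

**Corollary 1.** *Suppose that $\rho/d^{1-\delta}\le L\le\rho$ and $C\le\rho/\mu\le d^{1/\delta}$. Consider box-constrained problems satisfying (2) and (4) with a $\rho$-Lipschitz gradient. For either type of method, the worst-case number of steps needed to halve the initial suboptimality is $\Theta(d\rho/\mu)$.*

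*Proof.* The lower bound is Theorem 2, since $F(x^1)\le\Delta$. The upper bound follows from Theorem 1 and Markov's inequality. ∎

The constant $L$ has disappeared from the complexity, which now equals the cost of the full proximal-gradient method. Taking $\rho=d^{1-\delta}L$ gives a lower bound of $\Omega(d^{2-\delta}L/\mu)$, compared with the $O(dL/\mu)$ upper bound under proximal-PL.

### 3.2 Complexity Under Proximal-PL

The same functions show that Theorem 6 of Karimi et al. [2016] cannot be improved under its own hypothesis, even when $L/\mu$ is much larger than $d$.

**Corollary 2.** *Suppose that $8\max\{C,1\}\le L/\mu\le d^{1/\delta}$. For box-constrained problems satisfying (2) and (3), methods of either type need $\Omega(dL/\mu)$ steps in the worst case to halve the initial suboptimality.*

*Proof.* Apply Theorem 2 with $\rho=L$ and KL constant $8\mu$. By Theorem 1, the resulting function satisfies (3) with constant $4L\mu/(8\mu+3L)\ge\mu$. ∎

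### 3.3 Stationary Points

Without any growth condition, summing (5) shows that $O(dL\Delta/\epsilon^2)$ steps reach a point with $\mathbb E[\mathcal D_g(x,L)]\le\epsilon^2$, where $\Delta$ bounds the initial suboptimality. Guarantees of this kind are standard for non-convex coordinate descent [Patrascu and Necoara, 2015]. They do not extend to the usual first-order optimality residual.

**Corollary 3.** *Suppose that $C\le\rho\Delta/\epsilon^2\le d^{1/\delta}$. Methods of either type need $\Omega(d\rho\Delta/\epsilon^2)$ steps in the worst case to find a point with $\operatorname{dist}(0,\nabla f(x)+\partial g(x))\le\epsilon$. This holds even if $\nabla f$ is $\rho$-Lipschitz and coordinate-wise $(\rho/d^{1-\delta})$-Lipschitz.*

*Proof.* Apply Theorem 2 with $\mu=\epsilon^2/\Delta$. By (4), the residual exceeds $\epsilon$ wherever $F>\Delta/2$. ∎

## 4 Construction of the Hard Functions

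The basic component is a *key*, a hidden Gaussian direction with which the iterate must become correlated. Without constraints, a long step in one coordinate would achieve this. The box rules out such steps, so a constant fraction of the coordinates must take part.

We then form a *chain* from $B$ independent copies of a hard function, all defined on the same variables. Solving a copy exposes a hidden sign vector. Once that vector is stored in a small group of memory variables, the next copy takes over. Nesting this operation $k$ times puts $B^k$ keys in sequence using only $kB$ memory groups.

Revealing hidden directions one at a time goes back to Nemirovski and Yudin [1983]. We use flat regions to keep those directions hidden from randomized methods, as Woodworth and Srebro [2016] and Carmon et al. [2020] do. Reusing variables through nesting is familiar from Klee and Minty [1972], and long hidden paths in low dimension appear in Hirsch et al. [1989]. The difficulty here is to reuse variables without creating spurious stationary points, and while increasing the curvature by only a factor independent of $B$.

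Fix an integer $b\ge16$, which will be the size of a memory group. Let $N_K(x)$ be the normal cone of $K$ at $x$, and write

$$R_V(x)=\operatorname{dist}\big(0,\nabla V(x)+N_K(x)\big).$$

We track two properties of a function $V$ that is defined on the whole space and takes values in $[0,E]$.

- $V$ is **$(E,A)$-regular** if $\nabla V$ is $A$-Lipschitz and coordinate-wise $(A/b)$-Lipschitz, and $R_V^2\ge V/(AE)$ on $K$.
- A random $V$ is **$(N,\varepsilon)$-hard** if, for every method of either type, with probability at least $1-\varepsilon$ we have $V>E/2$ on all of $\operatorname{star}(x^1),\dots,\operatorname{star}(x^N)$.

Below, $C_0\ge1$ is a sufficiently large absolute constant.

### 4.1 Keys

Let $n\ge2048$, let $K=[-n^{-1/2},n^{-1/2}]^n$, and let $v\in\mathbb R^n$ be a standard Gaussian vector. Set $E=1$ and

$$V(x)=\psi\Big(\frac{\langle v,x\rangle}{\sqrt n}\Big),\qquad\psi(a)=\frac{h(a)^2}{1+h(a)^2},\qquad h(a)=3\max\{\tfrac12-a,0\}.\tag{6}$$

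Call $v$ *good* if $\|v\|^2\le2n$, $\|v\|_1\ge3n/4$ and $\|v\|_\infty^2\le n/b$.

**Lemma 1.** *The function (6) is $(\lfloor n/2048\rfloor,\,2e^{-n/2048})$-hard. It is $(1,C_0)$-regular whenever $v$ is good, and $v$ fails to be good with probability at most $2e^{-n/1000}+2ne^{-n/(2b)}$.*

### 4.2 Chains

Define the switch

$$\sigma(m)=\begin{cases}0,&m\le1/4,\\ \sin^2\big(2\pi(m-\tfrac14)\big),&1/4\le m\le1/2,\\ 1,&m\ge1/2.\end{cases}$$

Its derivative is $8\pi^2$-Lipschitz and satisfies

$$\sigma'=4\pi\sqrt{\sigma(1-\sigma)}.\tag{7}$$

For $p\in[0,1]$ and $m\in\mathbb R$, let

$$G(p,m)=p+1-(1-\sigma(p))\,\frac{1+\sin m}2.$$

Then $0\le G\le2$ and $1\le\partial_pG\le1+2\pi$. When $p\ge1/2$ we have $G=p+1$, which does not depend on $m$.

Let $B$ be a positive multiple of $4$. Let $V_1,\dots,V_B$ be functions of $x$ with values in $[0,E]$, where $E\ge1$, all associated with the same box $K$. Add memory variables $y=(y_1,\dots,y_B)$ with $y_j\in\mathbb R^b$, and use the box

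$$K^+=K\times\big[-\sqrt{E/b},\sqrt{E/b}\,\big]^{Bb}.$$

Given sign vectors $u_1,\dots,u_B\in\{\pm1\}^b$, set

$$p_j=\frac{V_j(x)}E,\qquad m_j=\frac{\langle u_j,y_j\rangle}{\sqrt{bE}},\qquad s_j=\sigma(m_j),\qquad w_j=(1-s_j)\prod_{i<j}s_i.$$

On $K^+$ we have $|m_j|\le1$. The *chain* is the function

$$V^+(x,y)=E\Big[S+\frac14\sum_{j=1}^Bw_j\,G(p_j,m_j)\Big],\qquad S=\sum_{j=1}^B(1-s_j).\tag{8}$$

Here $S$ counts the unset memory groups, and the weights $w_j$ select the first of them. Since $\sum_jw_j=1-\prod_js_j\le\min\{1,S\}$, we have

$$ES\le V^+\le\tfrac32ES\le E^+:=\tfrac32BE.\tag{9}$$

**Lemma 2.** *If every $V_j$ is $(E,A)$-regular with $A\ge1$, then $V^+$ is $(E^+,C_0A)$-regular for every choice of the sign vectors.*

**Lemma 3.** *Suppose that every $V_j$ is $(N,\varepsilon)$-hard, that every $u_j$ is uniformly distributed, and that all of these objects are independent. Then $V^+$ is $(N^+,\varepsilon^+)$-hard with*

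$$N^+=\frac B4N,\qquad\varepsilon^+=\frac B4\varepsilon+N^+Be^{-b/128}.$$

The three lemmas are proved in Appendices A, B and C.

### 4.3 Proof of the Lower Bound

*Proof of Theorem 2.* Set $k=\lceil2/\delta^2\rceil$, $A=C_0^{k+1}$ and $b=\lceil d^{1-\delta}\rceil$. Let $B$ be the largest positive multiple of $4$ such that

$$2A^2(3B/2)^k\le\rho/\mu.\tag{10}$$

It exists if $C\ge2A^26^k$. We have $B\le(\rho/\mu)^{1/k}\le d^{\delta/2}$, so $n:=d-kBb\ge d/2$ for large $d$.

Start from the key on $\mathbb R^n$ and apply the chain operation $k$ times. Each application uses $B$ independent copies of the previous random function and fresh sign vectors. The result is a random function $V:\mathbb R^d\to[0,E]$ with $E=(3B/2)^k$. It involves $B^k$ keys, and its box is not random.

By Lemmas 1 and 3, $V$ is $(N,\varepsilon)$-hard with

$$N=(B/4)^k\lfloor n/2048\rfloor,\qquad\varepsilon=2(B/4)^ke^{-n/2048}+kNBe^{-b/128}.$$

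The maximality of $B$ gives $2A^2(3B)^k>\rho/\mu$, so $N\ge c\,d\rho/\mu$ with $c$ depending only on $\delta$.

Both $B^k$ and $N$ are polynomially bounded in $d$, while $n$, $b$ and $n/b$ grow at least like positive powers of $d$. So for large $d$, with probability at least $9/10$, all keys are good and $V(x^t)>E/2$ for all $t\le N$. By averaging, there is a fixed $V$ with good keys for which the second event has probability at least $9/10$ over the randomness of the method.

By Lemmas 1 and 2, this $V$ is $(E,A)$-regular. A minimizer over the box has $R_V=0$, so the minimum value is $0$.

Finally, let $\gamma^2=A\Delta/(\rho E)$, dilate the box by $\gamma$, and set

$$f(x)=\frac{\rho\gamma^2}{A}\,V(x/\gamma).$$

A method applied to $f$ is a method of the same type applied to $V$, which gives claim 3. The function $f$ takes values in $[0,\Delta]$, and its gradient is $\rho$-Lipschitz and coordinate-wise $(\rho/b)$-Lipschitz. On the dilated box, (10) gives $R_f^2\ge\rho f/(A^2E)\ge2\mu f$. ∎

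## 5 Discussion

For full proximal-gradient steps, the choice between proximal-PL and KL is a matter of convenience. For coordinate methods, it can change the complexity by nearly a factor of $d$. The proximal-PL inequality at the coordinate-wise constant certifies that long steps make progress, and KL does not. The slowdown requires both negative curvature and a regularizer, since removing either restores the $O(dL/\mu)$ bound. In particular, it does not affect convex problems such as the lasso or the dual of a support vector machine.

Our result has three limitations:

- The proof depends on evaluations being feasible. We do not know whether evaluating $f$ far outside the box can restore the faster rate.
- The lower bound concerns one halving of the suboptimality. It does not include the factor $\log(1/\epsilon)$ needed to match Theorem 1 at high accuracy.
- The constants deteriorate as $\delta\to0$, so the exact order at $\rho=dL$ remains open.

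## Appendix A: Analysis of a Key

We use three elementary facts about the residual. First, for $x'\in K$ with $x'\ne x$, the definition of the normal cone gives

$$R_V(x)\ge\frac{\langle-\nabla V(x),x'-x\rangle}{\|x'-x\|}.\tag{11}$$

Second, $R_V^2$ is a sum of contributions from disjoint groups of coordinates, and (11) applies to each group. Third, the map $z\mapsto\operatorname{dist}(0,z+N_K(x))$ is positively homogeneous and $1$-Lipschitz.

Write $a(x)=\langle v,x\rangle/\sqrt n$, and note that $\|x\|\le1$ on $K$. We also use the Chernoff bound $\Pr(\chi^2_m\ge t)\le2^{m/2}e^{-t/4}$.

**Good keys.** The Chernoff bound gives $\Pr(\|v\|^2>2n)\le e^{-n/8}$. The function $\|v\|_1$ is $\sqrt n$-Lipschitz with mean $n\sqrt{2/\pi}$, so Gaussian concentration gives $\Pr(\|v\|_1<3n/4)\le e^{-n/1000}$. A union bound gives $\Pr(\|v\|_\infty^2>n/b)\le2ne^{-n/(2b)}$.

**Regularity.** Let $v$ be good. The derivative $\psi'$ is Lipschitz, $\|v\|^2/n\le2$ and $v_i^2/n\le1/b$. These facts give both smoothness bounds.

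On $K$ we have $|a|\le\sqrt2$ and hence $h<6$, so

$$(\psi')^2=\frac{36\,\psi}{(1+h^2)^3}\ge\frac{36}{37^3}\,\psi.$$

If $a(x)\ge1/2$ then $V(x)=0$. Otherwise, take $x'=\operatorname{sign}(v)/\sqrt n$ in (11). Since $a(x')\ge3/4$ and $\|x'-x\|\le2$, we get $R_V(x)\ge|\psi'|/8$. Thus $R_V^2\ge V/C_0$ on $K$.

**Hardness.** Let $N=\lfloor n/2048\rfloor$ and condition on the random seed of the method. Since $\psi(a)>1/2$ for $a\le1/8$, it suffices to show that $a\le1/8$ on the first $N$ stars.

For a partial-derivative method, the answer at step $t$ is determined by $\langle v,x^t\rangle$ and $\langle v,e_{i_t}\rangle$. Apply Gram-Schmidt to $x^1,e_{i_1},x^2,e_{i_2},\dots$. Each new unit vector is determined by the earlier inner products and is orthogonal to the earlier vectors. Its inner product with $v$ is therefore standard normal, conditionally on the past.

Let $\Pi$ be the projection onto the span of the vectors from the first $N$ steps. Then $\|\Pi v\|^2$ is stochastically dominated by $\chi^2_{2N}$, so

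$$\Pr\big(\|\Pi v\|^2>n/256\big)\le2^Ne^{-n/1024}\le e^{-n/2048}.$$

Outside this event, $a(x^t)\le\|\Pi v\|/\sqrt n\le1/16$ for all $t\le N$. If also $\|v\|^2\le2n$, then changing one coordinate changes $a$ by at most $2\sqrt{2/n}\le1/16$.

For a single-update method, $x^1$ is independent of $v$, so $\Pr(a(x^1)>1/16)\le e^{-n/512}$. Every point $x$ in the first $N$ stars differs from $x^1$ in at most $N$ coordinates. If $\|v\|^2\le2n$, then

$$|a(x)-a(x^1)|\le\sqrt2\cdot2\sqrt{N/n}\le1/16.$$

In both cases the failure probability is at most $2e^{-n/2048}$. ∎

## Appendix B: Regularity of a Chain

**Smoothness.** Restrict all functions to a line with direction $(\xi,\eta)$, and use dots for derivatives along it. All the first derivatives below are Lipschitz, and statements about second derivatives hold almost everywhere. Implied constants are absolute.

Let $q$ be a common Lipschitz constant of $\dot V_1,\dots,\dot V_B$, and set

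$$\tau^2=\|\dot m\|^2+q/E.$$

A non-negative function on $\mathbb R$ with a $q$-Lipschitz derivative satisfies $\dot V_j^2\le2qV_j$. Hence $|\dot p_j|\le\sqrt2\,\tau$ and $|\ddot p_j|\le\tau^2$. Each $m_j$ is affine, and $G$ has a bounded Lipschitz gradient. Writing $G_j=G(p_j,m_j)$, we obtain

$$|G_j|\le2,\qquad|\dot G_j|=O(\tau),\qquad|\ddot G_j|=O(\tau^2),\qquad|\ddot S|\le\sum_j|\ddot s_j|\le8\pi^2\tau^2.\tag{12}$$

To bound the derivatives of the weights independently of $B$, let $\nu=\prod_j\nu_j$ be the product distribution on $\{0,1\}^B$ with $\nu_j(1)=s_j$. Then $w_j$ is the probability that the first zero of a sample occurs at position $j$. These events are disjoint, so

$$\sum_j|\dot w_j|\le\|\dot\nu\|_1,\qquad\sum_j|\ddot w_j|\le\|\ddot\nu\|_1.$$

For $z\in\{0,1\}^B$, let $\zeta_j=\dot\nu_j(z_j)/\nu_j(z_j)$. If $s_j\in\{0,1\}$, then $\dot s_j=0$ and we set $\zeta_j=0$. Under $\nu$ the $\zeta_j$ are independent with mean zero, and (7) gives

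$$I:=\sum_j\mathbb E[\zeta_j^2]=\sum_{j:\,0<s_j<1}\frac{\dot s_j^2}{s_j(1-s_j)}\le16\pi^2\tau^2.$$

The product rule gives

$$\dot\nu=\nu\sum_j\zeta_j,\qquad\ddot\nu=\nu\Big[\Big(\sum_j\zeta_j\Big)^2-\sum_j\zeta_j^2\Big]+\sum_j\ddot\nu_j\prod_{i\ne j}\nu_i.$$

Therefore

$$\|\dot\nu\|_1\le\sqrt I=O(\tau),\qquad\|\ddot\nu\|_1\le2I+2\sum_j|\ddot s_j|=O(\tau^2).$$

Combining these bounds with (12) and $\sum_jw_j\le1$, we get

$$|\ddot V^+|=O(E\tau^2)=O\big(E\|\dot m\|^2+q\big).$$

We apply this estimate to three kinds of direction.

- In a general direction, $E\|\dot m\|^2\le\|\eta\|^2$ and we can take $q=A\|\xi\|^2$. So $\frac{C_0A}2\|\cdot\|^2\pm V^+$ are both convex, which means that $\nabla V^+$ is $C_0A$-Lipschitz.
- Along a coordinate of $x$, we have $\dot m=0$ and can take $q=A/b$.
- Along a coordinate of $y$, we have $E\|\dot m\|^2=1/b$ and can take $q=0$.

The last two cases give the coordinate-wise constant $C_0A/b$.

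**Residual in the memory variables.** Fix $(x,y)\in K^+$ and let $r=R_{V^+}(x,y)$. Define $\Gamma_j=-\partial(V^+/E)/\partial m_j$.

With the $G_i$ held fixed, $\sum_iw_iG_i$ is a multilinear function of $s\in[0,1]^B$ with values in $[0,2]$. Its partial derivatives therefore lie in $[-2,2]$. Since $\cos m_j\ge1/2$, differentiating (8) gives

$$\Gamma_j\ge\frac12\sigma'(m_j)+\frac1{16}w_j\big(1-\sigma(p_j)\big)\ge0.\tag{13}$$

If $m_j\ge1/2$, then $\sigma'(m_j)=w_j=0$ and so $\Gamma_j=0$. Otherwise, apply (11) to group $j$ with the point $y_j'=\sqrt{E/b}\,u_j$. Moving to this point increases $m_j$ by at least $1/2$ over a distance of at most $2\sqrt E$. So the residual of this group is at least $\sqrt E\,\Gamma_j/4$.

Summing over the groups and using (7) and (13), we obtain

$$r^2\ge\frac E{16}\sum_j\Gamma_j^2,\qquad\sum_js_j(1-s_j)\le\frac1{4\pi^2}\sum_j\Gamma_j^2\le\frac{r^2}{2E}.\tag{14}$$

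**The KL inequality.** If every $s_j>1/2$, then (14) gives $S\le r^2/E$. By (9) we get $V^+\le\frac32r^2$, which is stronger than required.

Otherwise, let $J$ be the first index with $s_J\le1/2$. Since $V^+\le E^+$, it suffices to prove that $r\ge1/(128\sqrt A)$. Suppose this fails. By (14),

$$1-w_J\le s_J+\sum_{i<J}(1-s_i)\le\frac{r^2}E.$$

Hence $w_J\ge1/2$ and $\sum_{j\ne J}w_j\le r^2/E$. There are two cases.

- **Case $p_J\le1/4$.** Then (13) gives $\Gamma_J\ge1/32$, and (14) gives $r\ge\sqrt E/128$. This is a contradiction.

- **Case $p_J>1/4$.** Regularity of $V_J$ gives $R_{V_J}(x)\ge1/(2\sqrt A)$. We have
$$\nabla_xV^+=\sum_jt_j\nabla V_j(x),\qquad t_j=\tfrac14w_j\,\partial_pG(p_j,m_j)\in[w_j/4,\,2w_j].$$
Also $\|\nabla V_j\|\le\sqrt{2AE}$, because $0\le V_j\le E$ and $\nabla V_j$ is $A$-Lipschitz. By homogeneity and Lipschitz continuity of the residual,
$$r\ge\frac18\cdot\frac1{2\sqrt A}-\frac{2r^2}E\sqrt{2AE}\ge\frac1{16\sqrt A}-3\sqrt A\,r^2>\frac1{32\sqrt A}.$$
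This is again a contradiction. ∎

## Appendix C: Hardness of a Chain

Fix a method and condition on its random seed. Divide its first $N^+$ steps into phases $j=1,\dots,B/4$ of $N$ steps each. Define

$$V^{(j)}=E\Big[\sum_{i<j}(1-s_i)+(B-j+1)+\frac14\sum_{i<j}w_iG(p_i,m_i)+\frac14(p_j+1)\prod_{i<j}s_i\Big].$$

Comparing with (8), we have

$$V^+=V^{(j)}\quad\text{wherever }p_j\ge\tfrac12\text{ and }m_i\le\tfrac14\text{ for all }i\ge j.\tag{15}$$

Consider an auxiliary run in which the method receives answers about $V^{(j)}$, instead of $V^+$, during phase $j$. We bound the probabilities of two bad events in this run.

**Guessing a sign vector.** A point generated in phase $j$ depends only on $V_1,\dots,V_j$ and $u_1,\dots,u_{j-1}$. It is therefore independent of $u_i$ for each $i\ge j$.

Given the point, $m_i$ is a sum of $b$ independent symmetric terms of magnitude at most $1/b$. Hoeffding's inequality gives $\Pr(m_i>1/8)\le e^{-b/128}$. Changing one coordinate changes $m_i$ by at most $2/b\le1/8$. So, except with probability $N^+Be^{-b/128}$, we have $m_i\le1/4$ on every star of phase $j$, for all $j$ and all $i\ge j$.

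**Solving the current copy.** Condition on all the sign vectors and on all the copies other than $V_j$. This fixes the auxiliary run before phase $j$. The function $V^{(j)}$ then has the form

$$V^{(j)}(x,y)=\alpha(x,y)+\beta(y)V_j(x),$$

with $\alpha$ and $\beta$ known. An answer about $V^{(j)}$ at $(x,y)$ can thus be computed from one answer of the same type about $V_j$ at $x$. For a single-update method, consecutive $x$-components differ in at most one coordinate.

The $x$-components generated in phase $j$ therefore form an $N$-step method of the same type applied to $V_j$. By the hardness of $V_j$, except with probability $\varepsilon$, we have $p_j>1/2$ on every star of phase $j$. Over all phases, the failure probability is at most $B\varepsilon/4$.

**Conclusion.** Suppose neither bad event occurs. By (15), $V^+=V^{(j)}$ on every star of phase $j$. Their partial derivatives at the center of each star then agree as well. By induction on the step, the real run coincides with the auxiliary run. On each of these stars,

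$$V^+\ge E(B-j+1)>\tfrac34BE=E^+/2.$$

The total failure probability is at most $\varepsilon^+$. ∎
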